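# A Sharp Condition for the Convergence of SMO-type Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fan, and Lin proved that, for any symmetric kernel matrix, all limit points of an SMO-type method are stationary if each selected pair has violation at least $h(\Delta)$. Here $\Delta$ is the maximal violation and $h$ is a given increasing function. This article determines when the iterates themselves converge. We prove that: 1) convergence is guaranteed for every symmetric kernel matrix if and only if $\int_0^1 x/h(x)\,dx<\infty$, 2) a second integral of $h$ bounds the worst-case number of iterations from above and from below, and 3) constant-factor violating pairs give linear convergence with no assumption on definiteness, uniqueness, or degeneracy. The negative results hold on one problem with eight training points. We also treat other SVM formulations and the sigmoid kernel.

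## I. Introduction

Training a support vector machine (SVM) on vectors $\mathbf x_1,\dots,\mathbf x_l$ with labels $y_t=\pm1$ means solving

$$\begin{aligned}\min_{\boldsymbol\alpha}\quad & f(\boldsymbol\alpha)=\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha-\mathbf e^T\boldsymbol\alpha\\ \text{subject to}\quad & 0\le\alpha_t\le C,\ t=1,\dots,l,\qquad \mathbf y^T\boldsymbol\alpha=0.\end{aligned}\tag{1}$$

Here $\mathbf e=[1,\dots,1]^T$, $0<C<\infty$, both labels occur, and $Q_{ts}=y_ty_sK_{ts}$ for a kernel matrix $K$. We assume only that $K$ is symmetric. Thus (1) may be nonconvex, as happens with the sigmoid kernel [13].

Sequential Minimal Optimization (SMO) [16] changes two variables at a time. To describe it, put

$$G_t(\boldsymbol\alpha)\equiv-y_t\nabla f(\boldsymbol\alpha)_t=y_t-\sum_sK_{ts}y_s\alpha_s .$$

Let $I_{\rm up}(\boldsymbol\alpha)$ be the set of indices $t$ for which $y_t\alpha_t$ can increase without $\alpha_t$ leaving $[0,C]$. Let $I_{\rm low}(\boldsymbol\alpha)$ be the set for which it can decrease. Define

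$$m(\boldsymbol\alpha)\equiv\max_{t\in I_{\rm up}(\boldsymbol\alpha)}G_t(\boldsymbol\alpha),\qquad M(\boldsymbol\alpha)\equiv\min_{t\in I_{\rm low}(\boldsymbol\alpha)}G_t(\boldsymbol\alpha),\qquad \Delta(\boldsymbol\alpha)\equiv m(\boldsymbol\alpha)-M(\boldsymbol\alpha).$$

A feasible $\boldsymbol\alpha$ is stationary exactly when $\Delta(\boldsymbol\alpha)\le0$. Indices $i\in I_{\rm up}(\boldsymbol\alpha)$ and $j\in I_{\rm low}(\boldsymbol\alpha)$ form a *violating pair* if their *violation* $G_i(\boldsymbol\alpha)-G_j(\boldsymbol\alpha)$ is positive.

**Algorithm 1 (SMO-type decomposition method)**

1) Fix $\tau>0$, take a feasible $\boldsymbol\alpha^1$, and let $k=1$.
2) Stop if $\Delta(\boldsymbol\alpha^k)\le0$. Otherwise choose a violating pair $(i,j)$ as the working set, and call its violation $v_k$.
3) Let $a_{ij}\equiv K_{ii}+K_{jj}-2K_{ij}$. Put $\bar a_{ij}\equiv a_{ij}$ if $a_{ij}>0$, and $\bar a_{ij}\equiv\tau$ otherwise. Let $d_k$ be the largest $d\le v_k/\bar a_{ij}$ for which $\alpha_i^k+y_id$ and $\alpha_j^k-y_jd$ lie in $[0,C]$.
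4) Put $\alpha_i^{k+1}=\alpha_i^k+y_id_k$ and $\alpha_j^{k+1}=\alpha_j^k-y_jd_k$, and keep the other components. Increase $k$ and return to 2).

This is Algorithm 2 of Chen, Fan, and Lin [5], with the sub-problem solved by their formula (22). Their main theorem concerns selections with $v_k\ge h(\Delta(\boldsymbol\alpha^k))$ for an increasing function $h$. It states that every limit point of $\{\boldsymbol\alpha^k\}$ is stationary, but does not say whether the sequence converges.

We settle this question for every $h$. The sequence converges for all symmetric $K$ and all permitted selections if and only if

$$\int_0^1\frac{x}{h(x)}\,dx<\infty.\tag{2}$$

For example, $h(x)=\min(x,x^q)$ with $q\ge1$ guarantees convergence exactly when $q<2$.

Section II reviews the selection rules and earlier results. Section III proves both directions of the criterion (2). Section IV gives sharp iteration bounds for the usual stopping condition and justifies shrinking for indefinite kernels. Section V proves linear convergence without the two assumptions made in [5]. Section VI contains extensions, and Section VII concludes.

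## II. Existing Working Set Selections and Convergence Results

Below we write $f_k$, $m_k$, $M_k$, and $\Delta_k$ for the values at $\boldsymbol\alpha^k$.

### A. Existing Selections

We keep the numbering of the three rules in [5].

**WSS 1 (maximal violating pair [9])** Choose a pair with $v_k=\Delta_k$.

**WSS 2 (constant-factor violating pair)** For a fixed $0<\sigma\le1$, choose any pair with $v_k\ge\sigma\Delta_k$.

**WSS 3 (general rule)** Fix a strictly increasing function $h$ on $[0,\infty)$ with $h(0)=0$ and $h(x)\le x$. Choose any pair with $v_k\ge h(\Delta_k)$.

Each rule is a special case of the next. The second-order rule used in LIBSVM is an instance of WSS 2 [6]. Throughout, $h$ denotes a function as in WSS 3. It need not be continuous.

### B. Existing Convergence Results

For symmetric $Q$ and WSS 3, [5, Theorem 3] shows that limit points are stationary. The further results of [5] need more:

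- Convergence of the whole sequence is obtained when $Q$ is positive definite.
- The limit $\Delta_k\to0$ and the analysis of shrinking require $Q$ to be positive semi-definite (PSD).
- Linear convergence under WSS 2 requires a positive definite $Q$ and a nondegenerate solution.

List and Simon [14] later analyzed approximate steepest-descent rules, including those of LIBSVM. They obtained $O(\log(1/\epsilon))$ iterations for strictly convex problems and $O(1/\epsilon)$ for convex ones.

Other linear rates concern different methods. Tseng and Yun [19] prove one under an error bound for the Gauss–Southwell-$q$ rule, which takes the distance to the bounds into account. Ramesh et al. [18] analyze that rule and steepest descent in the 1-norm. They also point out that a single iteration of WSS 1 may make arbitrarily little progress. The recent papers [7] and [10] treat cyclic and almost cyclic selections on convex problems.

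To our knowledge, no earlier result decides for which $h$ the iterates of WSS 3 converge, or gives a linear rate for WSS 2 with an arbitrary symmetric $Q$.

## III. Asymptotic Convergence

A *constant* will mean a number that depends only on the data of (1) and on $\tau$. It does not depend on $h$, the initial point, or the selected pairs. Let $D$ be the maximum of $G_t(\boldsymbol\alpha)-G_s(\boldsymbol\alpha)$ over all $t,s$ and all feasible $\boldsymbol\alpha$, so that $\Delta_k\le D$. Define

$$\Lambda\equiv\max\Big(4\max_{t,s}|K_{ts}|,\ \tau,\ \frac DC\Big),\qquad a_{\min}\equiv\min_{i\ne j}\bar a_{ij},\qquad r\equiv l^2+1,\qquad\lambda\equiv\frac{a_{\min}}{2r\Lambda^2}.$$

Then $0<a_{\min}\le\bar a_{ij}\le\Lambda$.

### A. Decrease of the Function Value

We begin with a single iteration.

**Lemma 1** *Every iteration of Algorithm 1 satisfies $0<d_k\le\Delta_k/a_{\min}$ and*

$$f_k-f_{k+1}\ge\tfrac12v_kd_k\ge\tfrac12a_{\min}d_k^2,\tag{3}$$

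$$|G_t(\boldsymbol\alpha^{k+1})-G_t(\boldsymbol\alpha^k)|\le\tfrac12\Lambda d_k\quad\text{for all }t,\tag{4}$$

$$m_{k+1}\le m_k+\tfrac12\Lambda d_k,\qquad M_{k+1}\ge M_k-\tfrac12\Lambda d_k,\qquad\Delta_{k+1}\le\Delta_k+\Lambda d_k.\tag{5}$$

*Proof:* The bounds on $d_k$ follow from its definition. Expanding $f$ gives $f_k-f_{k+1}=v_kd_k-\frac12a_{ij}d_k^2$, and $a_{ij}d_k\le\bar a_{ij}d_k\le v_k$ yields (3). The change of $G_t$ is $-d_k(K_{ti}-K_{tj})$, which gives (4).

Only $j$ can enter $I_{\rm up}$, and $G_j(\boldsymbol\alpha^k)<G_i(\boldsymbol\alpha^k)\le m_k$. Hence $G_t(\boldsymbol\alpha^k)\le m_k$ for every $t\in I_{\rm up}(\boldsymbol\alpha^{k+1})$, and (4) gives the bound on $m_{k+1}$. Likewise, only $i$ can enter $I_{\rm low}$, and $G_i(\boldsymbol\alpha^k)>M_k$. This gives the bound on $M_{k+1}$, and the last inequality follows by subtraction. ■

A step that hits a bound may be very short. The next lemma shows that $r$ consecutive steps cannot all be short. It is a quantitative form of the counting of ranks in the proof of [5, Theorem 3], which develops an argument of Lin [12].

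**Lemma 2** *If $v_u\ge\eta>0$ for $u=k,\dots,k+r-1$, then $\sum_{u=k}^{k+r-1}d_u\ge\eta/\Lambda$.*

*Proof:* Suppose the sum is less than $\eta/\Lambda$. Renumber the indices so that $G_1(\boldsymbol\alpha^k)\le\dots\le G_l(\boldsymbol\alpha^k)$, and define

$$\Phi_u\equiv\sum_{t\in I_{\rm up}(\boldsymbol\alpha^u)}t+\sum_{t\in I_{\rm low}(\boldsymbol\alpha^u)}(l-t),\qquad\text{so that }0\le\Phi_u\le l^2.$$

Let $(i,j)$ be the pair at one of these iterations $u$. By (4), $G_i(\boldsymbol\alpha^k)-G_j(\boldsymbol\alpha^k)>v_u-\eta\ge0$, so $i>j$. Since $d_u<\eta/\Lambda\le v_u/\bar a_{ij}$, the step hits a bound. That is, $i$ leaves $I_{\rm up}$ or $j$ leaves $I_{\rm low}$. Moreover, $0<d_u<D/\Lambda\le C$, so a variable that reaches a bound was strictly between its bounds before the step.

If $i$ leaves $I_{\rm up}$, it was therefore already in $I_{\rm low}$. Then $I_{\rm low}$ gains nothing and $I_{\rm up}$ gains at most $j$, so $\Phi_{u+1}\le\Phi_u-i+j$. If $j$ leaves $I_{\rm low}$, the same reasoning gives $\Phi_{u+1}\le\Phi_u-(l-j)+(l-i)$. Thus $\Phi$ drops by at least one in each of $l^2+1$ iterations, which is impossible. ■

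Looking backward from iteration $k$, we can now bound $\Delta_k$ by the recent decrease of $f$.

**Lemma 3** *Under WSS 3, if $k>r$ and $\Delta_k>0$, then*

$$f_{k-r}-f_k\ge\lambda\,h(\Delta_k/2)^2.\tag{6}$$

*Proof:* Let $T\equiv\sum_{u=k-r}^{k-1}d_u$. We claim that $T\ge h(\Delta_k/2)/\Lambda$. If $T\ge\Delta_k/(2\Lambda)$, this follows from $h(x)\le x$. Otherwise (5) gives $\Delta_u\ge\Delta_k-\Lambda T>\Delta_k/2$ for $k-r\le u<k$. Then $v_u\ge h(\Delta_k/2)$ for these $u$, and Lemma 2 proves the claim.

By (3) and the Cauchy–Schwarz inequality, $f_{k-r}-f_k\ge a_{\min}T^2/(2r)$. This gives (6). ■

### B. Proof of Asymptotic Convergence

The next lemma is a Łojasiewicz inequality expressed through $\Delta$. Such inequalities for quadratic programs are known [11], [15], and we include a proof of the form we need. It uses Hoffman's bound [8]: if a finite system of linear equations and inequalities has a nonempty solution set $S$, then the distance from any point to $S$ is at most a fixed multiple of the largest violation of a constraint at that point.

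**Lemma 4** *There are a finite set $V\subset R$ and a number $\kappa>0$, both depending only on (1), such that every feasible $\boldsymbol\alpha$ with $\Delta(\boldsymbol\alpha)>0$ satisfies*

$$\min_{\varphi\in V}|f(\boldsymbol\alpha)-\varphi|\le\kappa\,\Delta(\boldsymbol\alpha)^2.\tag{7}$$

*Proof:* Classify feasible points by which components equal $0$, which equal $C$, and which are free. There are finitely many classes, so it suffices to find one $\varphi$ and one $\kappa$ for each.

Fix a class. Its points share the sets $I_{\rm up}$ and $I_{\rm low}$, and the free indices are $F=I_{\rm up}\cap I_{\rm low}$. Let $P$ be the polytope of all feasible points whose components outside $F$ have the values prescribed by the class. Put

$$S\equiv\{\boldsymbol\beta\in P\mid G_i(\boldsymbol\beta)\le G_j(\boldsymbol\beta)\text{ for all }i\in I_{\rm up},\ j\in I_{\rm low}\}.$$

If $S$ is empty, the continuous function $\max_{i\in I_{\rm up},j\in I_{\rm low}}(G_i-G_j)$ has a positive minimum on $P$. This function equals $\Delta$ on the class. As $f$ is bounded on $P$, we may take $\varphi=0$ and a large $\kappa$.

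Otherwise let $\boldsymbol\beta\in S$ and $\boldsymbol\alpha\in P$. The numbers $G_t(\boldsymbol\beta)$, $t\in F$, are all equal, and $\sum_{t\in F}y_t(\alpha_t-\beta_t)=0$. Hence

$$\nabla f(\boldsymbol\beta)^T(\boldsymbol\alpha-\boldsymbol\beta)=-\sum_{t\in F}G_t(\boldsymbol\beta)\,y_t(\alpha_t-\beta_t)=0,$$

and so

$$f(\boldsymbol\alpha)-f(\boldsymbol\beta)=\tfrac12(\boldsymbol\alpha-\boldsymbol\beta)^TQ(\boldsymbol\alpha-\boldsymbol\beta).\tag{8}$$

If both points lie in $S$, exchanging them in (8) shows $f(\boldsymbol\alpha)=f(\boldsymbol\beta)$. Thus $f$ has a single value $\varphi$ on $S$.

A point $\boldsymbol\alpha$ of the class with $\Delta(\boldsymbol\alpha)>0$ violates the constraints defining $S$ by at most $\Delta(\boldsymbol\alpha)$. Hoffman's bound gives $\boldsymbol\beta\in S$ with $\|\boldsymbol\alpha-\boldsymbol\beta\|\le c_S\Delta(\boldsymbol\alpha)$, where $c_S$ does not depend on $\boldsymbol\alpha$. Now (8) gives (7). ■

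We next group the iterations by the size of the maximal violation.

**Lemma 5** *There is a constant $c_1$ such that, under WSS 3 and for every $\delta>0$, the set $\mathcal K_\delta\equiv\{k\mid\delta<\Delta_k\le2\delta\}$ satisfies*

$$|\mathcal K_\delta|\le c_1\frac{\delta^2}{h(\delta/2)^2}\qquad\text{and}\qquad\sum_{k\in\mathcal K_\delta}d_k\le c_1\frac{\delta^2}{h(\delta)}.\tag{9}$$

*Proof:* By Lemma 4, $\mathcal K_\delta$ is covered by the sets $\{k\in\mathcal K_\delta\mid|f_k-\varphi|\le4\kappa\delta^2\}$, $\varphi\in V$. List one of them as $k_0<k_1<\cdots$. The values of $f$ at any two listed iterations differ by at most $8\kappa\delta^2$.

For $n\ge1$ we have $k_{nr}-r\ge k_{(n-1)r}$. Lemma 3 and the monotonicity of $f_k$ then show that $f$ drops by at least $\lambda h(\delta/2)^2$ between iterations $k_{(n-1)r}$ and $k_{nr}$. So the length of the list is at most

$$r\Big(1+\frac{8\kappa\delta^2}{\lambda h(\delta/2)^2}\Big).$$

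The last listed iteration has $d_k\le2\delta/a_{\min}$. For each of the others, (3) gives $d_k\le2(f_k-f_{k+1})/h(\delta)$, and these decreases total at most $8\kappa\delta^2$. Hence the sum of $d_k$ over the list is at most

$$\frac{16\kappa\delta^2}{h(\delta)}+\frac{2\delta}{a_{\min}}.$$

Finally, $h(x)\le x$ implies $1\le\delta^2/h(\delta/2)^2$ and $\delta\le\delta^2/h(\delta)$. Summing over $\varphi\in V$ proves (9). ■

**Theorem 1** *Let $Q$ be any symmetric matrix, and let Algorithm 1 with WSS 3 generate an infinite sequence $\{\boldsymbol\alpha^k\}$.*

1) *We have $\Delta_k\to0$, and every limit point is stationary.*
2) *If $h$ satisfies (2), then the whole sequence converges to a stationary point. Moreover, there is a constant $c_2$ such that*

$$\sum_{k=1}^\infty\|\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k\|\le c_2\int_0^D\frac{x}{h(x)}\,dx.\tag{10}$$

*Proof:* 1) The sequence $\{f_k\}$ is decreasing and bounded, so (6) gives $h(\Delta_k/2)\to0$. Hence $\Delta_k\to0$. Let $\bar{\boldsymbol\alpha}$ be a limit point, and take $i\in I_{\rm up}(\bar{\boldsymbol\alpha})$ and $j\in I_{\rm low}(\bar{\boldsymbol\alpha})$. These memberships persist at all nearby feasible points. Therefore $G_i(\bar{\boldsymbol\alpha})-G_j(\bar{\boldsymbol\alpha})\le\lim\Delta_k=0$.

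2) Every iteration belongs to one of the sets $\mathcal K_\delta$ with $\delta=2^{-n}D$, $n\ge1$. Since $h$ is increasing,

$$\frac{\delta^2}{h(\delta)}\le\frac83\int_{\delta/2}^{\delta}\frac{x}{h(x)}\,dx.$$

Summing (9) over these $\delta$ and using $\|\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k\|=\sqrt2\,d_k$ gives (10). By (2) the right-hand side is finite, so $\{\boldsymbol\alpha^k\}$ is a Cauchy sequence. Its limit is stationary by 1). ■

Deriving finite length from a Łojasiewicz inequality is a classical idea; see [1], [3], and, for generalized descent conditions, [2]. Such arguments give sufficient conditions. We now show that, for Algorithm 1, the condition (2) cannot be weakened at all.

### C. Necessity of the Integral Condition

Consider the kernel $K_{ts}=\mathbf x_t^TH\mathbf x_s$, where

$$H=\begin{bmatrix}1&0&1&0\\0&1&-1&0\\1&-1&0&0\\0&0&0&2\end{bmatrix},\qquad[\mathbf x_1\ \cdots\ \mathbf x_7]=\begin{bmatrix}1&0&0&0&0&5&0\\0&-2&0&0&0&11&0\\0&0&0&1&1&4&0\\0&0&1&1&1&0&0\end{bmatrix},\tag{11}$$

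$$\mathbf x_8=\tfrac17(\mathbf x_1+\dots+\mathbf x_7),\qquad y_1=\dots=y_7=1,\qquad y_8=-1,\qquad C=7.$$

The data span $R^4$, and $\mathbf w^TH\mathbf w=(w_1+w_3)^2+(w_2-w_3)^2-2w_3^2+2w_4^2$. Thus $Q$ has exactly one negative eigenvalue. We use the feasible initial point

$$\boldsymbol\alpha^1=[1,1,1,1,1,1,1,7]^T+2^{-8}[5,-2,-4,2,2,0,-3,0]^T.\tag{12}$$

**Theorem 2** *Let $h$ be any function for which (2) fails. On problem (11), starting from (12), Algorithm 1 with WSS 3 can generate an infinite sequence such that $\alpha_4^k-\alpha_5^k\ge1$ infinitely often and $\alpha_4^k-\alpha_5^k\le-1$ infinitely often.*

*Proof:* We construct a sequence for an arbitrary $h$. The failure of (2) is used only at the end.

*The available steps.* Put $\mathbf w\equiv\sum_ty_t\alpha_t\mathbf x_t$ and $g_t\equiv\mathbf x_t^TH\mathbf w$, so that $G_t=y_t-g_t$. Direct calculation gives the following values.

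| $t$ | $g_t$ | $K_{tt}$ |
|---|---|---|
| 1 | $w_1+w_3$ | 1 |
| 2 | $-2(w_2-w_3)$ | 4 |
| 3 | $2w_4$ | 2 |
| 4, 5 | $w_1-w_2+2w_4$ | 2 |
| 6 | $9w_1+7w_2-6w_3$ | 98 |
| 7 | $0$ | 0 |

All our iterates will satisfy

$$\alpha_8=7\qquad\text{and}\qquad0<\alpha_t<2,\quad t=1,\dots,7.\tag{13}$$

At such points $I_{\rm up}=\{1,\dots,8\}$ and $I_{\rm low}=\{1,\dots,7\}$. Also $G_8=\frac17(G_1+\dots+G_7)-2$, so index 8 never attains $m(\boldsymbol\alpha)$. Hence

$$\Delta(\boldsymbol\alpha)=\max_{t\le7}g_t-\min_{t\le7}g_t.\tag{14}$$

If $t\le6$ and $g_t\ne0$, then $\{t,7\}$ is a violating pair with violation $|g_t|$, and $a_{t7}=K_{tt}>0$. We call the update

$$\alpha_t\leftarrow\alpha_t-\frac{g_t}{K_{tt}},\qquad\alpha_7\leftarrow\alpha_7+\frac{g_t}{K_{tt}},\qquad\mathbf w\leftarrow\mathbf w-\frac{g_t}{K_{tt}}\mathbf x_t\tag{15}$$

*step $t$*. It is the update of Algorithm 1 for this pair whenever (13) holds before and after it. We define the sequence by (15) and verify (13) afterward.

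The sequence consists of stages $n=0,1,2,\dots$. Put $\theta_n\equiv2^{-n}$ and $b_n\equiv2^{-8}\theta_n$. Stage $n$ takes $\mathbf w$ from $b_n(5,4,4,0)$ to $b_{n+1}(5,4,4,0)$. The point (12) has $\mathbf w=b_0(5,4,4,0)$, as required. Stage $n$ is *fast* if $h(\theta_n)>b_n/4$, and *slow* otherwise. Within a stage we write $b=b_n$.

*A fast stage.* Perform step 6 and then step 2:

| $\mathbf w/b$ | $(g_1,\dots,g_7)/b$ | step | new $\mathbf w/b$ |
|---|---|---|---|
| $(5,4,4,0)$ | $(9,0,0,1,1,49,0)$ | 6 | $(\frac52,-\frac32,2,0)$ |
| $(\frac52,-\frac32,2,0)$ | $(\frac92,7,0,4,4,0,0)$ | 2 | $(\frac52,2,2,0)$ |

By (14), both steps use a maximal violating pair, so WSS 3 holds.

*A slow stage.* The function $\frac12\mathbf w^TH\mathbf w$ is linear in $w_3$ with slope $w_1-w_2$. We make this slope small and reverse its sign many times, so that $w_3$ travels back and forth.

Let $J$ be the largest even integer with $2^{-J}b\ge h(\theta_n)$. Then

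$$J\ge2\qquad\text{and}\qquad2^J>\frac{b}{4h(\theta_n)}.\tag{16}$$

Let $N\equiv J+2+2^{J-1}$, which is even, and let $\eta_p\equiv2^{-\min(p,J)}$. Define

$$s_0\equiv5,\qquad s_{p+1}\equiv s_p-\eta_p\quad(0\le p<N),\qquad s_{N+1}\equiv2.$$

Then $s_1=4$, $s_{J+2}=3$, and $s_N=5/2$. For $0\le p<N$, the number $s_{p+1}$ is an integer multiple of $\eta_p$, and $s_{p+2}$ is an integer multiple of $\eta_p/2$. Hence

$$R_p\equiv\frac{2(s_{p+1}+s_{p+2})}{\eta_p}$$

is a positive integer. Put

$$W_p\equiv\begin{cases}(s_p,\ s_{p+1},\ s_{p+1},\ 0)&\text{if $p$ is even},\\(s_{p+1},\ s_p,\ -s_{p+1},\ 0)&\text{if $p$ is odd}.\end{cases}$$

Thus $W_0=(5,4,4,0)$ and $W_N=\frac12W_0$. The stage consists of sweeps $p=0,\dots,N-1$, where sweep $p$ does the following:

a) Repeat $R_p$ times: perform one of the steps 4 and 5, and then step 3.

b) Perform step 1 if $p$ is even, and step 2 if $p$ is odd.

Steps 4 and 5 have the same effect on $\mathbf w$. We specify the choice between them later.

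We claim that sweep $p$ takes $bW_p$ to $bW_{p+1}$. At its start, $w_4=0$ and $w_1-w_2=\xi\equiv(-1)^pb\eta_p$. Step 4 or 5 has $g_t=\xi$, and it subtracts $\xi/2$ from both $w_3$ and $w_4$. Step 3 then has $g_3=-\xi$, and it resets $w_4$ to zero. Therefore a) moves $w_3$ from $(-1)^pbs_{p+1}$ to $-(-1)^pbs_{p+2}$.

If $p$ is even, we now have $g_1=b(s_p-s_{p+2})$, and step 1 sets $w_1=-w_3=bs_{p+2}$. If $p$ is odd, we have $g_2=-2b(s_p-s_{p+2})$, and step 2 sets $w_2=w_3=bs_{p+2}$. This proves the claim. It also shows that every violation used in sweep $p$ is at least $b\eta_p\ge2^{-J}b\ge h(\theta_n)$.

Throughout the stage,

$$2b\le w_1,w_2\le5b,\qquad|w_3|\le4b,\qquad|w_4|\le b/2.$$

Thus $|g_t|\le104b$ for all $t\le7$, and (14) gives $\Delta\le208b<\theta_n$. Every selected violation is therefore at least $h(\Delta)$, and WSS 3 holds.

In sweep $p$, the steps 4 and 5 change $\alpha_4$ and $\alpha_5$ by amounts whose absolute values total $R_pb\eta_p/2\ge4b$. There are more than $2^{J-1}$ sweeps. By (16), the corresponding total $L_n$ for the stage satisfies

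$$L_n\ge2^{J+1}b>\frac{b_n^2}{2h(\theta_n)}.\tag{17}$$

*The choice between steps 4 and 5.* These steps add the same number $-\xi/2$ to $\alpha_4$ or to $\alpha_5$. So at each occurrence we may choose whether $\alpha_4-\alpha_5$ increases or decreases, without affecting $\mathbf w$. We let it increase until it is at least $1$, then decrease until it is at most $-1$, and so on. Since $|\xi|\le b_0$, we always have $|\alpha_4-\alpha_5|\le1+b_0/2$.

*Verification of (13).* The variable $\alpha_8$ never changes. With $\beta_t\equiv\alpha_t-1$ for $t\le7$, we have $\beta_1+\dots+\beta_7=0$ and

$$\mathbf w=(\beta_1+5\beta_6,\ -2\beta_2+11\beta_6,\ \beta_4+\beta_5+4\beta_6,\ \beta_3+\beta_4+\beta_5).\tag{18}$$

The value $\beta_6$ starts at zero and changes only by $-b_n/2$ in each fast stage, so $|\beta_6|\le b_0$. All components of $\mathbf w$ have absolute value at most $5b_0$. Hence

$$|\beta_1|\le10b_0,\quad|\beta_2|\le8b_0,\quad|\beta_4+\beta_5|\le9b_0,\quad|\beta_3|\le14b_0,\quad|\beta_7|\le42b_0.$$

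With the bound on $\alpha_4-\alpha_5$, we also get $|\beta_4|,|\beta_5|\le\frac12+5b_0$. As $b_0=2^{-8}$, (13) follows. The sequence is thus generated by Algorithm 1 with WSS 3.

*Failure of convergence.* For $q=1,2$, the monotonicity of $h$ gives

$$\int_{\theta_n}^{2\theta_n}\frac{x}{h(x)^q}\,dx\le\frac32\cdot2^{16}\,\frac{b_n^2}{h(\theta_n)^q}.\tag{19}$$

If (2) fails, then $\sum_nb_n^2/h(\theta_n)=\infty$. A fast stage contributes less than $4b_n$ to this sum, so the sum over the slow stages diverges. By (17), the absolute changes of $\alpha_4-\alpha_5$ have an infinite sum. Consequently each increasing or decreasing phase ends after finitely many iterations, and the theorem follows. ■

Theorems 1 and 2 together give the criterion stated in the introduction.

**Corollary 1** *For a function $h$ as in WSS 3, the following are equivalent:*

1) *Condition (2) holds.*
2) *For every problem (1) with symmetric $Q$, every infinite sequence generated by Algorithm 1 with WSS 3 converges.*

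All pairs used in the example have $a_{ij}>0$. Each iteration therefore solves a strictly convex sub-problem exactly, and $\tau$ plays no role.

Earlier examples of nonconvergent coordinate minimization, such as those of Powell [17] and of Bolte and Pauwels [4], use objectives that are not quadratic. The zigzag in a) along a direction of zero curvature is a known cause of slow progress; see the two-variable example in [7]. In that convex example the slope is fixed by the data. In (11) the method itself shrinks and reverses the slope, so one problem serves every $h$.

## IV. Stopping Condition, Shrinking and Caching

The corresponding results in [5] assume that $Q$ is PSD. Here $Q$ remains an arbitrary symmetric matrix.

### A. Stopping Condition and Finite Termination

Implementations usually stop when $\Delta_k\le\epsilon$. The next theorem bounds the number of all iterations at which this test fails. In particular, it bounds the time until the test first succeeds.

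**Theorem 3**

1) *There is a constant $c_3$ such that every sequence generated with WSS 3 satisfies, for $0<\epsilon\le D$,*

$$|\{k\mid\Delta_k>\epsilon\}|\le c_3\int_{\epsilon/4}^D\frac{x}{h(x)^2}\,dx.\tag{20}$$

2) *For every $h$, there is a sequence generated with WSS 3 on problem (11), starting from (12), with the following property. For every $0<\epsilon\le2^{-9}$, the number of iterations before $\Delta_k\le\epsilon$ first holds is at least*

$$2^{-20}\int_{512\epsilon}^1\frac{x}{h(x)^2}\,dx.\tag{21}$$

*Proof:* 1) The set in (20) is the union of the sets $\mathcal K_\delta$ with $\delta=2^n\epsilon<D$, $n\ge0$. Apply (9) and sum the inequalities

$$\frac{\delta^2}{h(\delta/2)^2}\le\frac{32}3\int_{\delta/4}^{\delta/2}\frac{x}{h(x)^2}\,dx.$$

2) Take the sequence constructed in the proof of Theorem 2. Every iteration of stage $n$ has $\Delta>b_n$. For a fast stage this is seen from the table. For a slow stage, (14) and $g_7=0$ give

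$$\tfrac32\Delta\ge g_1-\tfrac12g_2=w_1+w_2\ge4b_n.$$

Next, stage $n$ has at least $b_n^2/(8h(\theta_n)^2)$ iterations. For a fast stage this number is less than two. A slow stage has more than $2^{J-1}$ sweeps with $\eta_p=2^{-J}$, and each takes more than $2R_p\ge16\cdot2^J$ iterations. By (16), the total exceeds $8\cdot4^J>b_n^2/(2h(\theta_n)^2)$.

Let $n^*$ be the largest $n$ with $b_n\ge\epsilon$, so that $\theta_{n^*}<512\epsilon$. The stopping test fails throughout stages $0,\dots,n^*$. Summing (19) with $q=2$ over these stages gives (21). ■

For $h(x)=\min(x,x^q)$ with $q>1$, both bounds have order $\epsilon^{2-2q}$ as $\epsilon\to0$. For WSS 2, both have order $\sigma^{-2}\log(1/\epsilon)$. The upper bound is uniform over all initial points, including those whose iterates pass close to saddle points.

### B. Shrinking and Caching

Shrinking removes variables that appear to have settled at a bound. Caching is effective when the final iterations use few columns of $Q$. The following theorem supports both techniques for indefinite kernels.

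**Theorem 4** *Suppose $h$ satisfies (2). Let $\{\boldsymbol\alpha^k\}$ be an infinite sequence generated with WSS 3, and let $\bar{\boldsymbol\alpha}$ be its limit.*

1) *The sequences $\{m_k\}$ and $\{M_k\}$ have a common limit $\bar b$, and $m(\bar{\boldsymbol\alpha})\le\bar b\le M(\bar{\boldsymbol\alpha})$.*
2) *Suppose $G_t(\bar{\boldsymbol\alpha})\ne\bar b$. Then for all large $k$ we have $G_t(\boldsymbol\alpha^k)\notin[M_k,m_k]$ and $\alpha_t^k=\bar\alpha_t\in\{0,C\}$, and $t$ is not in the working set.*

*Proof:* 1) By (5),

$$m_k+\tfrac12\Lambda d_k\ge m_{k+1}>M_{k+1}\ge m_k-\Delta_k-\tfrac12\Lambda d_k.$$

Since $\Delta_k\to0$ and $d_k\to0$, we get $m_{k+1}-m_k\to0$. Each $m_k$ is one of the numbers $G_t(\boldsymbol\alpha^k)$, so its distance to the finite set $\{G_1(\bar{\boldsymbol\alpha}),\dots,G_l(\bar{\boldsymbol\alpha})\}$ tends to zero. Hence $m_k$ converges to one element $\bar b$ of this set, and so does $M_k=m_k-\Delta_k$.

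For large $k$, $I_{\rm up}(\bar{\boldsymbol\alpha})\subset I_{\rm up}(\boldsymbol\alpha^k)$ and $I_{\rm low}(\bar{\boldsymbol\alpha})\subset I_{\rm low}(\boldsymbol\alpha^k)$. These inclusions give the two inequalities.

2) If $G_t(\bar{\boldsymbol\alpha})>\bar b$, then $G_t(\boldsymbol\alpha^k)>m_k$ for large $k$. Thus $t\notin I_{\rm up}(\boldsymbol\alpha^k)$, which fixes $\alpha_t^k$ at the bound determined by $y_t$. If $G_t(\bar{\boldsymbol\alpha})<\bar b$, the same argument applies with $M_k$ and $I_{\rm low}$. A selected variable always moves, so $t$ is no longer selected. ■

Section VI-B shows that $\{m_k\}$ may fail to converge when (2) does not hold.

## V. Convergence Rate

WSS 2 corresponds to $h(x)=\sigma x$, which satisfies (2). In [5, Theorems 7 and 8], a linear rate is obtained by reducing (1) to a strictly convex problem without bounds. Lemmas 3 and 4 make that reduction unnecessary.

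**Theorem 5** *Let $Q$ be any symmetric matrix. Let $\{\boldsymbol\alpha^k\}$ be an infinite sequence generated with WSS 2, and let $\bar{\boldsymbol\alpha}$ be its limit. Put $\rho\equiv(1+\lambda\sigma^2/(4\kappa))^{-1}<1$.*

1) *For all large $k$,*

$$f(\boldsymbol\alpha^{k+r})-f(\bar{\boldsymbol\alpha})\le\rho\,\big(f(\boldsymbol\alpha^k)-f(\bar{\boldsymbol\alpha})\big).\tag{22}$$

*Moreover, $\|\boldsymbol\alpha^k-\bar{\boldsymbol\alpha}\|$ and $\Delta_k$ are $O(\rho^{k/(2r)})$.*

2) *Suppose also that $0<\bar\alpha_t<C$ whenever $G_t(\bar{\boldsymbol\alpha})=\bar b$. Then for all large $k$,*

$$f(\boldsymbol\alpha^{k+1})-f(\bar{\boldsymbol\alpha})\le\Big(1-\frac{\sigma^2}{2\Lambda\kappa}\Big)\big(f(\boldsymbol\alpha^k)-f(\bar{\boldsymbol\alpha})\big).$$

*Proof:* Let $E_k\equiv f_k-f(\bar{\boldsymbol\alpha})>0$. By (7) and $\Delta_k\to0$, the value $f(\bar{\boldsymbol\alpha})$ belongs to $V$. For large $k$ it is the element of $V$ nearest to $f_k$, so

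$$E_k\le\kappa\Delta_k^2.\tag{23}$$

1) Lemma 3 and (23) give

$$E_k-E_{k+r}\ge\frac{\lambda\sigma^2}4\Delta_{k+r}^2\ge\frac{\lambda\sigma^2}{4\kappa}E_{k+r}.$$

This proves (22), and hence $E_k=O(\rho^{k/r})$. The first inequality then gives the estimate of $\Delta_k$. By (3), $d_k^2\le2E_k/a_{\min}$. Summing $\sqrt2\,d_u$ over $u\ge k$ gives the estimate of $\|\boldsymbol\alpha^k-\bar{\boldsymbol\alpha}\|$.

2) By Theorem 4, every index selected at a late iteration has $0<\bar\alpha_t<C$. Such iterations therefore do not hit a bound, and $d_k=v_k/\bar a_{ij}\ge\sigma\Delta_k/\Lambda$. Now (3) and (23) give $E_k-E_{k+1}\ge\sigma^2E_k/(2\Lambda\kappa)$. ■

Part 1) applies to WSS 1 and to the second-order rule of [6] with any symmetric kernel. The extra hypothesis in part 2) is the nondegeneracy assumption of [5]. That part recovers [5, Theorem 8] without positive definiteness.

## VI. Extensions

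### A. Support Vector Regression, One-class SVM, and $\nu$-SVM

As explained in [5, Section VI], support vector regression and one-class SVM have the form

$$\min_{\boldsymbol\alpha}\ \tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha+\mathbf p^T\boldsymbol\alpha\quad\text{subject to}\quad L_t\le\alpha_t\le U_t,\quad\mathbf y^T\boldsymbol\alpha=\text{constant},\tag{24}$$

with finite bounds $L_t<U_t$. In $\nu$-SVM, $\mathbf e^T\boldsymbol\alpha$ is fixed as well. There a violating pair must satisfy $y_i=y_j$, and $\Delta$ is the largest violation among such pairs.

**Theorem 6** *Theorem 1, Theorem 3 1), and Theorem 5 1) hold for (24) and for $\nu$-SVM, with any symmetric $Q$.*

*Proof:* These results depend only on Lemmas 1–5. The lemmas do not use the particular linear term or the right-hand side of the equality constraint. For general bounds, replace $D/C$ in the definition of $\Lambda$ by $D/\min_t(U_t-L_t)$. This handles (24).

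For $\nu$-SVM, the sum of the variables with each label is fixed. If the indices with one label contain no member of $I_{\rm up}$, or none of $I_{\rm low}$, then those variables are constant on the feasible set and can be removed. The proof of (5) applies to each remaining label separately, and again gives $\Delta_{k+1}\le\Delta_k+\Lambda d_k$. Lemmas 2 and 3 follow as before.

In Lemma 4, define $S$ using only pairs with $y_i=y_j$. On the free indices with a given label, $G_t(\boldsymbol\beta)$ is constant and the numbers $y_t(\alpha_t-\beta_t)$ sum to zero. Thus (8) still holds, and the remaining arguments are unchanged. ■

### B. Extension to the Sigmoid Kernel

The kernel in (11) was chosen to simplify the calculation. The same behavior occurs with a standard kernel.

**Theorem 7** *Fix any $\gamma>0$ and any real $r_0$. There are eight distinct training vectors, a value of $C$, and an initial point such that, for the kernel $\tanh(\gamma\mathbf x^T\mathbf x'+r_0)$, the following statements hold.*

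1) *For every $h$, some sequence generated with WSS 3 satisfies the lower bound (21).*
2) *If (2) fails, then for this sequence neither $\{\boldsymbol\alpha^k\}$ nor $\{m_k\}$ converges.*

*Proof:* Apply Lemma 6 in the Appendix to the matrix $K$ of (11). It gives training vectors whose sigmoid kernel matrix is $\tilde K_{ts}=\zeta K_{ts}+z_t+z_s$, with $\zeta>0$ and distinct numbers $z_t$. Keep the labels and take $C=7/\zeta$. Then $\tilde a_{ij}=\zeta a_{ij}$. For $\boldsymbol\alpha$ feasible in (11), the point $\boldsymbol\alpha/\zeta$ is feasible in the new problem, and

$$\tilde G_t(\boldsymbol\alpha/\zeta)=G_t(\boldsymbol\alpha)-\frac1\zeta\sum_sz_sy_s\alpha_s.\tag{25}$$

The last term does not depend on $t$, so all violations are preserved. The sequence from the proof of Theorem 2 uses only pairs with $a_{ij}>0$. Divided by $\zeta$, it is therefore generated with WSS 3 on the new problem, with the same values $\Delta_k$. This proves 1) and the first claim of 2).

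In the original sequence, $\mathbf w\to\mathbf 0$, so $m_k\to1$. Also $\beta_6$ is monotone and bounded. By (18), $\alpha_4^k+\alpha_5^k$ and all $\alpha_t^k$ with $t\ne4,5$ converge. If (2) fails, $\alpha_4^k-\alpha_5^k$ does not converge. Since $z_4\ne z_5$, the sum in (25) then has no limit, and neither does the new $m_k$. ■

## VII. Discussion and Conclusions

For arbitrary symmetric kernels, two integrals describe WSS 3. The integral of $x/h(x)$ decides whether the iterates must converge. The integral of $x/h(x)^2$ gives the worst-case number of iterations. We close with two remarks.

### A. Necessary Conditions for the Convergence

In [5, Section VII-B], Chen, Fan, and Lin ask whether every convergent SMO-type method satisfies WSS 3. The answer is yes if convergence means $\Delta_k\to0$ and $h$ may depend on the sequence.

**Theorem 8** *An infinite sequence generated by Algorithm 1 has $\Delta_k\to0$ if and only if its working sets satisfy WSS 3 for some $h$.*

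*Proof:* Theorem 1 gives one direction. For the other, let $h(0)\equiv0$ and

$$h(x)\equiv x\cdot\min\big(\{1\}\cup\{v_k/\Delta_k\mid\Delta_k\ge x\}\big),\qquad x>0.$$

As $\Delta_k\to0$, the minimum is taken over a finite set of positive numbers. It is at most one and is nondecreasing in $x$. Hence $h$ is strictly increasing, $h(x)\le x$, and $h(\Delta_k)\le v_k$. ■

### B. Scope of the Results

The necessity of (2) concerns the class of all symmetric matrices, and one negative eigenvalue is enough for it. We do not claim necessity within the class of PSD matrices.

The constants in the upper bounds involve Hoffman constants and the size of $V$, which our proof bounds only by $3^l$. The bounds are thus sharp in $h$ and $\epsilon$, up to constant factors and a constant rescaling of $\epsilon$, but they are not polynomial bounds in $l$. Finally, for indefinite $Q$ the limit is a stationary point and need not be a local minimum.

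## Appendix

### A. Proof of a Lemma Used in Section VI

**Lemma 6** *Let $K$ be a symmetric $l\times l$ matrix, $\gamma>0$, and $r_0\in R$. There are $\zeta>0$, distinct numbers $z_1,\dots,z_l$, and linearly independent vectors $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_l\in R^l$ such that*

$$\tanh(\gamma\tilde{\mathbf x}_t^T\tilde{\mathbf x}_s+r_0)=\zeta K_{ts}+z_t+z_s\quad\text{for all }t,s.$$

*Proof:* Let $A_{ts}\equiv-\log(t+s)$. Frullani's formula gives $A_{ts}=\int_0^\infty(e^{-(t+s)x}-e^{-x})\,dx/x$. Hence every nonzero $\mathbf u$ with $\mathbf e^T\mathbf u=0$ satisfies

$$\mathbf u^TA\mathbf u=\int_0^\infty\Big(\sum_tu_te^{-tx}\Big)^2\frac{dx}x>0.$$

By compactness of the unit sphere, $A+\omega\mathbf e\mathbf e^T$ is positive definite for large $\omega$. Its smallest eigenvalue is nondecreasing in $\omega$.

Take $z_t\equiv\frac12-\mu t$ with $0<\mu<1/(2l)$. Then $0<z_t+z_s<1$, and

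$$2\big(\operatorname{artanh}(z_t+z_s)-r_0\big)=A_{ts}+\Big(\log\frac2\mu-2r_0\Big)+\log\Big(1-\frac{\mu(t+s)}2\Big).$$

As $\mu\to0$, the middle term tends to infinity and the last term tends to zero. So we can fix $\mu$ such that the matrix with these entries is positive definite.

By continuity, for small $\zeta>0$ the matrix with entries $\big(\operatorname{artanh}(\zeta K_{ts}+z_t+z_s)-r_0\big)/\gamma$ is well defined and positive definite. It is therefore the Gram matrix of $l$ linearly independent vectors, and these vectors have the required property. ■
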